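# Settling-Time Limits of Locally Designed Linear Observers for Multi-agent Systems and their Application in Cooperative Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how quickly $m$ agents can reconstruct their joint state when no agent's observer may depend on the output matrices of the others. Huang *et al.* recently gave such an observer for acyclic couplings. We compare it with all linear time-invariant observers without feedthrough, of any order and of gain at most $\mu$. The agents are single integrators, their output couplings have norm at most one, and the sensing graph and the strongly connected communication graph are public.

For acyclic sensing graphs and unrestricted message dimension, we show that the optimal settling time is, up to a constant factor, $1/\mu$ times the length of a travelling-salesman walk in the communication graph. In the worst directed network this is $\Theta(m^2/\mu)$, whereas a centralized design needs $O(m/\mu)$. The observer of Huang *et al.*, run on shortest-path trees, attains the quadratic bound. On every undirected network with agents of dimension at least two, it is within a factor $O(\log^3m)$ of the best observer with messages of polynomial dimension. For a class of sparse localization problems with private sensing graphs, we also determine, up to a logarithmic factor, the speed-up provided by their layer assignment.

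**Index Terms**—Cooperative localization, distributed observer, limited model information, lower bounds, settling time.

## I. Introduction

Distributed observers allow every agent of a multi-agent system (MAS) to recover the whole state from one local measurement and the messages of its neighbors. Park and Martins [2] and Wang and Morse [3] constructed linear time-invariant (LTI) observers whose gains are computed from the complete model. Kim *et al.* [4] and Cao and Yin [5] avoided global design information by means of adaptive gains.

Huang *et al.* [1] obtained an LTI observer in which each agent needs only its own output matrix. Their key assumption is that the couplings among agents are acyclic, which makes the error dynamics a cascade. Each stage of this cascade waits for an estimate that may have to cross the entire communication graph. The stability theorem of [1] leaves open whether this waiting is unavoidable.

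The closest earlier question was posed by Langbort and Delvenne [6] and Farokhi *et al.* [7], who bounded the loss in quadratic cost when static controllers are designed from local model information. In distributed optimization, Scaman *et al.* [8] proved round lower bounds for algorithms confined to the span of their iterates and gradients. Vempala *et al.* [9] bounded the number of bits needed to solve a linear system with private rows. These results do not bound the transient of an observer that may use any order and any linear encoding of its messages, and we know of no earlier bound of the kind proved here.

We consider single-integrator agents with couplings of norm at most one, and LTI observers without feedthrough whose gain is at most $\mu$. Our contributions are the following.

i) For every acyclic sensing graph and strongly connected communication graph, we determine the optimal settling time with unrestricted messages up to a constant factor. Its worst case is $\Theta(m^2/\mu)$. If the sensing graph has a cycle and no observability margin is given, no uniform settling time exists.

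ii) For undirected communication and agents of dimension at least two, we show that messages of polynomial dimension improve on [1], run on shortest-path trees, by at most a factor $O(\log^3m)$. This holds for each pair of graphs separately.

iii) In the setting of ii), for message dimension $w$ above a quadratic threshold, we show that the worst-case optimum is $\Theta((m+m^2/\log w)/\mu)$.

iv) For localization with complete communication, at most $2m$ measurements and depth $4\le h\le m/40$, the optimum is $\Theta(h/\mu)$ when the layers of [1] are available. Without them it is $\sqrt{mh}/\mu$, up to a logarithmic factor.

The tools come from complexity theory. We use the parity and symmetrization arguments of Minsky and Papert [10], Hennie's crossing sequences [11], and the rank method for networks [12] and algebraic branching programs [13], [14]. We also use Awerbuch's ball growing [15] and a degree bound from Nisan and Szegedy [16].

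Section II states the problem. Section III proves the general bounds, and Section IV treats localization. Section V gives a numerical example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries of Graph Theory

Let $\mathcal V=\{1,\dots,m\}$ with $m\ge2$. The communication graph $\mathrm G_{\rm c}$ and the sensing graph $\mathrm G_{\rm o}$ are loopless directed graphs on $\mathcal V$, and $\mathcal N_i(\cdot)$ denotes the in-neighbors of $i$. Throughout, $\mathrm G_{\rm c}$ is strongly connected, with distance $\delta(j,i)$ from $j$ to $i$ and diameter $D$.

A *sensing path* is a directed path $v_1,\dots,v_p$ in $\mathrm G_{\rm o}$, with $p\ge1$. Given a sensing path and an agent $i$, we define two lengths.

- The *ordered length* is $\sum_{k<p}\delta(v_k,v_{k+1})+\delta(v_p,i)$.
- The *tour length* is the length of a shortest walk in $\mathrm G_{\rm c}$ from $v_1$ to $i$ that visits $v_2,\dots,v_p$ in any order.

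Let $\Lambda$ and $\Pi$ be the largest ordered length and the largest tour length, respectively. Then
$$D\le\Pi\le\Lambda\le m(m-1).$$

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\mathbf 1$ is the all-ones vector, and $\log$ has base two.

### B. System Model

Consider the MAS
$$\dot x_i=ax_i,\qquad y_i=C_ix=x_i-\sum_{l\in\mathcal N_i(\mathrm G_{\rm o})}U_{il}x_l,\tag{1}$$
where $x_i\in\mathbb R^d$, the dimension $d$ is fixed, and $n=md$. We take $a=0$ unless stated otherwise, so that the agents are single integrators with zero input.

The stacked output is $y=Cx$ with $C=I-U$. We call $C$ *admissible* if it is invertible and $\|U\|\le1$. Blocks $U_{il}$ may vanish, and $U_{il}=0$ whenever $(l,i)$ is not a sensing edge.

Every admissible system is observable and has the node-level observability required in [1]. The topological ordering assumption of [1] reduces here to acyclicity of $\mathrm G_{\rm o}$. Lower bounds for (1) therefore also constrain designs for the larger class considered there.

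### C. Problem Formulation

We consider all observers of the form
$$\dot z_i=R_{ii}z_i+\sum_{l\in\mathcal N_i(\mathrm G_{\rm c})}K_{il}M_{il}z_l+B_iy_i,\qquad \hat x^{(i)}=H_iz_i,\qquad z_i(0)=0.\tag{2}$$
The vector $M_{il}z_l\in\mathbb R^w$ is the message from $l$ to $i$, and $w$ is the *width*.

The observer is *locally designed* if the order of $z_i$, the matrices $R_{ii},K_{il},B_i,H_i$, and the outgoing encoders $M_{li}$ depend on $C$ only through $C_i$. This dependence is otherwise arbitrary, and the design may use both graphs.

Stack (2) as $\dot z=Rz+By$, pad $H_i$ with zeros, and put $\Gamma_k^{(i)}=H_iR^kB$. The observer has *gain at most* $\mu$ if
$$\|\Gamma_k^{(i)}C\|\le\mu^{k+1}\quad\text{for all }k\ge0,\ i\in\mathcal V\text{ and admissible }C.\tag{3}$$

Its *settling time* $T$ is the infimum of all $t_0$ such that
$$\|\hat x^{(i)}(t)-x\|\le\tfrac12\|x\|$$
for all $t\ge t_0$, all $i$, all $x$ and all admissible $C$.

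Let $T^*(w)$ be the infimum of $T$ over locally designed observers of width $w$ and gain at most $\mu$, and let $T^*(\infty)=\inf_wT^*(w)$. Our objective is to determine these quantities.

*Remark 1:* Some gain constraint is needed, since multiplying $R$ and $B$ by a large number speeds up any observer. Condition (3) holds if $\|R\|\le\mu$ and $\|H_i\|\|BC\|\le\mu$ for some choice of norm on the observer state. Our lower bounds do not assume stability, while every observer we construct converges exponentially. Making the graphs public strengthens the lower bounds, but the constructions of Section III do use this knowledge.

## III. Limits of Distributed State Estimation

### A. Distributed Observers

Let $\pi_j(i)$ be the predecessor of $i$ in a shortest-path tree of $\mathrm G_{\rm c}$ rooted at $j$, and let $\nu=\mu/2$. With unit consensus weights on these trees and zero weights on the other links, the observer of [1] reads
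$$\begin{aligned}
\dot{\bar x}_i&=a\bar x_i+\nu\Big(y_i-\bar x_i+\sum_lU_{il}\hat x_l^{(i)}\Big),\\
\dot{\hat x}_i^{(i)}&=a\hat x_i^{(i)}+\nu\big(\bar x_i-\hat x_i^{(i)}\big),\\
\dot{\hat x}_j^{(i)}&=a\hat x_j^{(i)}+\nu\big(\hat x_j^{(\pi_j(i))}-\hat x_j^{(i)}\big),\qquad j\ne i.
\end{aligned}\tag{4}$$

**Proposition 1:** Let $\mathrm G_{\rm o}$ be acyclic and $0\le a\le\nu$. Observer (4) is locally designed, has width $n$, and has gain at most $\mu$. For $0<\theta\le1$, its stacked error $E$ satisfies
$$\|E(t)\|\le\theta^{-(3\Lambda+1)}e^{(a-(1-\theta)\nu)t}\|x(0)\|.\tag{5}$$
In particular, $T\le9(\Lambda+1)/\mu$ when $a=0$.

*Proof:* The error obeys $\dot E=RE$, where $R=(a-\nu)I+\nu J$ and $\|J\|\le1$. Thus $\|R\|\le2\nu$ and $\|BC\|\le2\nu$, which gives (3).

The nonzero blocks of $J$ lead from $\bar x_l$ to $\hat x_l^{(i)}$ in $\delta(l,i)+1$ steps. They lead on to $\bar x_i$ in one more step if $(l,i)$ is a sensing edge. Every such chain has at most $3\Lambda+1$ steps, so
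$$\|e^{Rt}\|\le e^{(a-\nu)t}\sum_{k\le3\Lambda+1}\frac{(\nu t)^k}{k!}.\tag{6}$$
The sum is at most $\theta^{-(3\Lambda+1)}e^{\theta\nu t}$, which proves (5). Taking $\theta=1/2$ bounds $T$. ∎

Our other constructions use *linear protocols*. Agent $i$ starts with $\zeta_i^0=y_i$. In round $k$, it sends linear functions of $\zeta_i^{k-1}$ to its out-neighbors. It then forms $\zeta_i^k$ linearly from $\zeta_i^{k-1}$ and the messages received. Its coefficients depend only on $C_i$ and public data.

**Lemma 1:** Suppose that an $L$-round protocol ends with $\zeta_i^L=x$ at every agent and sends at most $w$ scalars in total over each link. Then $T^*(w)\le3(L+1)/\mu$.

*Proof:* Write the protocol as $\zeta^k=\Phi_k\zeta^{k-1}$, and set
$$\dot z^0=\nu(y-z^0),\qquad \dot z^k=\nu(\Phi_kz^{k-1}-z^k),\qquad \hat x^{(i)}=z_i^L.$$
The transfer matrix from $x$ to $\hat x^{(i)}$ is $(\nu/(s+\nu))^{L+1}I$. Hence $\|\Gamma_k^{(i)}C\|=\binom kL\nu^{k+1}\le\mu^{k+1}$. The relative error equals
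$$e^{-\nu t}\sum_{k\le L}\frac{(\nu t)^k}{k!}\le2^Le^{-\nu t/2},$$
which is at most $1/2$ for $t\ge3(L+1)/\mu$. ∎

*Remark 2:* If every agent knew $C$, the agents could spread $y$ along shortest-path trees and multiply by $C^{-1}$. The same construction would give width $n$ and $T\le3(D+1)/\mu$, for any sensing graph. This is our centralized benchmark.

### B. Latency Analysis

Define the *latency* $\ell$ of an observer as the least $L$ for which there are real numbers $c_0,\dots,c_L$ such that
$$P^{(i)}=\sum_{k=0}^Lc_k\Gamma_k^{(i)}\quad\text{satisfies}\quad\|P^{(i)}C-I\|\le\tfrac34\tag{7}$$
for all $i$ and all admissible $C$. If there is no such $L$, put $\ell=\infty$. When $\ell$ is finite, $P^{(i)}$ denotes the matrix in (7) with $L=\ell$.

**Lemma 2:** Consider an observer of gain at most $\mu$ and a time $0<t\le(\ell+1)/(14\mu)$. Let $\phi$ be nonnegative and nondecreasing on $[0,t]$, with $\phi(t)>0$. Then there are an admissible $C$, an agent $i$ and a vector $\xi$ with $\|\xi\|=1$ such that, along $x(\tau)=\phi(\tau)\xi$,
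$$\|\hat x^{(i)}(t)-x(t)\|>\phi(t)/2.$$
In particular, $T\ge(\ell+1)/(14\mu)$.

*Proof:* Expanding the matrix exponential gives $\hat x^{(i)}(t)/\phi(t)=\sum_{k\ge0}c_k\Gamma_k^{(i)}C\xi$, where
$$0\le c_k=\int_0^t\frac{(t-\tau)^k}{k!}\frac{\phi(\tau)}{\phi(t)}\,d\tau\le\frac{t^{k+1}}{(k+1)!}.$$
Choose a finite integer $0\le L\le\ell$ with $14\mu t\le L+1$. By (3) and $q!\ge(q/e)^q$,
$$\sum_{k\ge L}c_k\|\Gamma_k^{(i)}C\|\le\sum_{q>L}\frac{(\mu t)^q}{q!}\le\sum_{q\ge1}\Big(\frac e{14}\Big)^q<\frac14.$$
If the claim were false, the terms with $k<L$ would satisfy (7). This contradicts the minimality of $\ell$ when $L\ge1$, and it contradicts $\|I\|=1$ when $L=0$. ∎

To bound $\ell$, put $R_{il}=K_{il}M_{il}$ for $l\neq i$. The block of $\Gamma_k^{(i)}$ that acts on $y_j$ is
$$\sum H_iR_{i_ki_{k-1}}\cdots R_{i_1i_0}B_j.\tag{8}$$
The sum runs over walks $j=i_0,\dots,i_k=i$ in which each step either stays in place or follows a communication link. In a locally designed observer, each term depends only on the output matrices of the agents on its walk.

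**Lemma 3:** Let $\mathcal A$ and $\mathcal B$ be sets of agents at distance at least $\Delta>0$ in both directions. Suppose that the output matrices in $\mathcal A$ depend on a parameter $\alpha$, those in $\mathcal B$ depend on a parameter $\beta$, and all others are fixed. Let $y$ be a fixed vector supported on one agent.

For a locally designed observer of width $w$ and finite latency, let $F(\alpha,\beta)$ be one coordinate of $P^{(i)}y$. As a matrix indexed by $\alpha$ and $\beta$,
$$\operatorname{rank}F\le\big(2(\ell+1)m^2w\big)^{1+\ell/\Delta}.$$

*Proof:* Call a step of a walk a *crossing* if it enters $\mathcal A$ or $\mathcal B$ and the most recent earlier visit to $\mathcal A\cup\mathcal B$ was to the other set. A walk of at most $\ell$ steps has at most $\ell/\Delta$ crossings. At each crossing, expand $K_{il}M_{il}$ into $w$ products of a column and a row.

Group the resulting terms by the length of the walk and by the position, link and column index of every crossing. There are at most $(\ell+1)(1+\ell m^2w)^{\ell/\Delta}$ groups.

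Consider a group with at least one crossing. The crossings cut its walks into pieces with prescribed endpoints and lengths. Each piece must avoid a prescribed one of the two sets, and the first piece must also visit the other set. These conditions constrain the pieces separately. The sum over the group is therefore a product of scalars, each depending on $\alpha$ alone or on $\beta$ alone, and it has rank at most one.

A group with no crossing sums to a function of $\alpha$ plus a function of $\beta$, which has rank at most two. Adding the ranks completes the proof. ∎

### C. Optimal Settling Time with Unrestricted Messages

We first show what is lost without acyclicity.

**Theorem 1:** For the MAS (1), $T^*(\infty)$ is finite if and only if $\mathrm G_{\rm o}$ is acyclic.

*Proof:* **If.** Apply Proposition 1.

**Only if.** Take a cycle $v_1,\dots,v_p,v_1$ in $\mathrm G_{\rm o}$ and numbers $\alpha,\beta\in(0,1)$. Set $U_{v_1v_p}=\alpha I$ and $U_{v_2v_1}=\beta I$. Set the other blocks on the cycle to $I$ and all remaining blocks to zero.

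Let $y_{v_1}=\mathbf 1$, with all other outputs zero. Then $x_{v_1}=\mathbf 1/(1-\alpha\beta)$ and $\|x\|=1/(1-\alpha\beta)$. Suppose that $\ell<\infty$, and let $F$ be the first coordinate of block $v_1$ of $P^{(v_1)}y$. By (7),
$$\tfrac14\le(1-\alpha\beta)F(\alpha,\beta)\le\tfrac74.$$

For any integer $N\ge1$, put $\epsilon=1/(14N)$ and $\alpha_j=\beta_j=1-\epsilon^{2j}$ for $1\le j\le N$. Then $1-\alpha_j\beta_k$ lies between $\epsilon^{2\min(j,k)}$ and twice that number.

The matrix $[\epsilon^{j+k}F(\alpha_j,\beta_k)]$ therefore has diagonal entries at least $1/8$ and off-diagonal entries in $[0,1/(8N)]$. It is strictly diagonally dominant, so $\operatorname{rank}F\ge N$. For large $N$ this contradicts Lemma 3 with $\mathcal A=\{v_1\}$, $\mathcal B=\{v_2\}$ and $\Delta=1$. Thus $\ell=\infty$, and Lemma 2 gives $T=\infty$. ∎

This proof uses systems that are arbitrarily close to being unobservable. The centralized settling time in Remark 2 is unaffected by them.

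**Theorem 2:** Let $\mathrm G_{\rm o}$ be acyclic. Every locally designed observer for (1) has $\ell\ge\Pi$, and
$$\frac{\Pi+1}{14\mu}\le T^*(\infty)\le\frac{3(\Pi+1)}{\mu}.$$

*Proof:* **Lower bound.** Choose a sensing path $v_1,\dots,v_p$ and an agent $i$ with tour length $\Pi$. Set $U_{v_kv_{k-1}}=\sigma_kI$, where $\sigma_2,\dots,\sigma_p$ are independent uniform signs, and set all other blocks to zero. Let $y_{v_1}=\mathbf 1$, with all other outputs zero. Then $\|x\|=1$ and $x_{v_p}=\sigma_2\cdots\sigma_p\mathbf 1$.

Suppose that $\ell<\Pi$, and let $F$ be the first coordinate of block $v_p$ of $P^{(i)}y$. By (7),
$$\mathbb E[\sigma_2\cdots\sigma_pF]\ge1/4.$$
On the other hand, every walk in (8) with at most $\ell$ steps misses some $v_k$. Its term does not depend on $\sigma_k$, so it contributes zero to this expectation. This contradiction proves $\ell\ge\Pi$, and Lemma 2 applies.

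**Upper bound.** Since $U$ is nilpotent, $x=\sum_kU^ky$. Each coordinate of $x$ is thus a finite sum of monomials. Each monomial is a coordinate of some $y_{v_1}$ times one entry of each block along a sensing path $v_1,\dots,v_p$.

For every monomial and every agent $i$, send that coordinate of $y_{v_1}$ along a walk of length at most $\Pi$ that visits the path and ends at $i$. Each $v_k$ with $k\ge2$ multiplies the value by its own entry on first receipt. In round $\Pi$, agent $i$ adds the values belonging to each coordinate. Lemma 1 completes the proof. ∎

### D. Messages of Limited Dimension

The last construction may need exponential width. With limited width, the order of the sensing path also matters, because coupling matrices need not commute.

**Lemma 4:** Let $d\ge2$ and let $\mathrm G_{\rm o}$ be acyclic. Let $\mathcal A$ and $\mathcal B$ be at distance at least $\Delta>0$ in both directions. Suppose that a sensing path contains, after its first vertex, a subsequence $f_1,g_1,\dots,f_k,g_k$ with $k\ge1$, $f_j\in\mathcal A$ and $g_j\in\mathcal B$. Then every locally designed observer of width $w$ has
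$$\ell\ge\frac{k\Delta}{12\log(mw)}.$$

*Proof:* Since $k\Delta\le m^2$, we may assume that $\ell<m^2$. Let $X$ exchange the first two coordinates, and let $Z$ negate the second coordinate.

For $\alpha,\beta\in\{0,1\}^k$, assign $Z^{\alpha_j}$ to the path edge entering $f_j$ and $X^{\beta_j}$ to the path edge entering $g_j$. Assign $I$ to the other path edges and zero to all other edges. Let the first agent of the path have output $\mathbf 1$, with all other outputs zero.

Then $\|x\|=1$, and the last agent has state $X^{\beta_k}Z^{\alpha_k}\cdots X^{\beta_1}Z^{\alpha_1}\mathbf 1$. Its first coordinate is
$$W(\alpha,\beta)=(-1)^{\sum_j\alpha_j(\beta_j+\dots+\beta_k)}.$$
Taking suffix sums modulo two permutes $\{0,1\}^k$. Hence $W$ is a Hadamard matrix of order $N=2^k$, and all its singular values equal $\sqrt N$.

For any fixed $i$, the corresponding coordinate $F$ of $P^{(i)}y$ differs from $W$ by at most $3/4$ in every entry. The Eckart–Young theorem gives
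$$(N-\operatorname{rank}F)N\le\|W-F\|_{\rm Frob}^2\le\tfrac9{16}N^2.$$
Thus $\operatorname{rank}F\ge2^{k-2}$. By Lemma 3,
$$k-2\le(1+\ell/\Delta)\log(2m^4w)\le5(1+\ell/\Delta)\log(mw).$$
Theorem 2 gives $\ell\ge D\ge\Delta$, and therefore $k\le12(\ell/\Delta)\log(mw)$. ∎

**Theorem 3:** Let $d\ge2$, let $\mathrm G_{\rm c}$ be undirected, and let $\mathrm G_{\rm o}$ be acyclic. There is an absolute constant $c>0$ such that, for every $w\ge n$,
$$\frac{c\,\Lambda}{\mu\log^2m\,\log(mw)}\le T^*(w)\le\frac{9(\Lambda+1)}{\mu}.$$
Consequently, observer (4) is optimal within a factor $O(\log^3m)$ among locally designed observers of polynomial width and gain at most $\mu$.

*Proof:* The upper bound is Proposition 1. For the lower bound it suffices to bound $\ell$. If $\Lambda\le4D$, use $\ell\ge D$. Otherwise, take a sensing path attaining $\Lambda$ and put $\lambda=\lceil\log m\rceil$.

*Step 1: Choosing a scale.* The hops $(v_j,v_{j+1})$ with $j\ge2$ have total communication distance at least $\Lambda-2D\ge\Lambda/2$. Classify them by the parity of $j$ and by the dyadic interval containing their distance. There are at most $2\lambda$ classes.

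Some class therefore consists of $K$ vertex-disjoint hops, with distances in $[r,2r)$, such that
$$Kr\ge\Lambda/(8\lambda).$$
Call their $2K$ endpoints *terminals*, and put $\Delta=r/(8\lambda)$.

*Step 2: Forming separated clusters.* Pick a remaining terminal, and let $n_s$ count the remaining terminals within distance $s\Delta$ of it. Take the least integer $s\ge0$ with $n_{s+1}\le\frac54n_s$. Since $(5/4)^s\le n_s\le m$, we have $s<4\lambda$.

Remove the inner $n_s$ terminals as one cluster, discard the next $n_{s+1}-n_s$, and repeat. Each cluster has diameter less than $r$, and different clusters are more than $\Delta$ apart. At most one fifth of the terminals are discarded. Hence at least $3K/5$ hops join two different clusters.

*Step 3: Applying Lemma 4.* Assign each cluster independently and uniformly to $\mathcal A$ or $\mathcal B$. Each surviving hop leads from $\mathcal A$ to $\mathcal B$ with probability $1/4$. Some assignment thus has at least $3K/20$ such hops, and they form the subsequence required by Lemma 4. We obtain
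$$\ell\ge\frac{3K}{20}\cdot\frac r{8\lambda}\cdot\frac1{12\log(mw)}\ge\frac{\Lambda}{5120\,\lambda^2\log(mw)}.$$
Lemma 2 completes the proof. ∎

*Example 1:* Theorem 3 fails for directed communication. Let $\mathrm G_{\rm o}$ be the path $1\to\dots\to m$, and let $\mathrm G_{\rm c}$ be the ring $m\to\dots\to1\to m$. Then $\Lambda\ge(m-1)^2$, but three laps of the ring suffice.

The first lap gathers $y$ at agent $m$. In the second lap, a matrix $\xi I_d$ is sent for each pair $l<j$ and each coordinate $\xi$ of $y_l$. Agents $j,j-1,\dots,l+1$ multiply it on the right by their blocks. From the results, agent $m$ forms
$$x_j=y_j+\sum_{l<j}U_{j,j-1}\cdots U_{l+1,l}y_l.$$
The third lap distributes $x$. By Lemma 1, $T^*(w)=O(m/\mu)$ for some $w=O(m^2)$.

We now determine the worst cases without logarithmic loss.

**Theorem 4:** Consider the MAS (1) with $m$ agents and an acyclic sensing graph.

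1. For every $w\ge n$, including $w=\infty$, the maximum of $T^*(w)$ over all sensing graphs and strongly connected $\mathrm G_{\rm c}$ lies between $m^2/(56\mu)$ and $9m^2/\mu$.
2. For fixed $d\ge2$ and every $w\ge4n^2$, the maximum over all sensing graphs and connected undirected $\mathrm G_{\rm c}$ is
$$\Theta\Big(\frac1\mu\Big(m+\frac{m^2}{\log w}\Big)\Big).$$

*Proof:* **Part 1.** The upper bound follows from Proposition 1. For the lower bound, put $k=\lfloor m/2\rfloor$ and arrange $m-k$ relay agents in a directed path. Each of the other $k$ agents sends only to the first relay and receives only from the last.

Let $\mathrm G_{\rm o}$ be a path through these $k$ agents. Their mutual distances equal $m-k+1$. A walk that visits all of them and ends at the last relay shows that
$$\Pi+1\ge k(m-k+1)\ge m^2/4.$$
Now apply Theorem 2.

**Part 2, lower bound.** Let $\mathrm G_{\rm c}$ be the undirected line $1,\dots,m$. Then $\ell\ge D=m-1$, which also covers $m<4$. For $m\ge4$, put $k=\lfloor m/4\rfloor$, and let $\mathcal A$ and $\mathcal B$ consist of the first $k$ and the last $k$ agents.

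Let the sensing path start at agent $k+1$ and then alternate between $\mathcal A$ and $\mathcal B$. Lemma 4 with $\Delta=m/2$ gives $\ell=\Omega(m^2/\log w)$, and Lemma 2 applies.

**Part 2, upper bound.** Put $b=\lfloor\log w/(2d)\rfloor$. If $b=0$, then $\log w<2d$ and Proposition 1 suffices. Otherwise, divide a topological ordering of $\mathrm G_{\rm o}$ into $g=\lceil m/b\rceil$ consecutive groups of at most $b$ agents.

A *lap* is a closed walk from agent $1$ that traverses each edge of a fixed spanning tree once in each direction. Suppose that agent $1$ knows the states of all groups preceding a group $\mathcal I$. One lap carries these states around and collects
$$r_i=y_i+\sum_{l\notin\mathcal I}U_{il}x_l,\qquad i\in\mathcal I.$$
It remains to solve $Qx_{\mathcal I}=r$, where $Q=C_{\mathcal I\mathcal I}$ is unit triangular of order $s\le bd$. Each scalar row $q_j$ of $Q$ is known to one agent.

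We use the standard subset branching program for the determinant [13], written in the exterior algebra of $\mathbb R^s$. A second lap carries $s$ elements of this $2^s$-dimensional algebra. The $j$th element starts as the scalar $(r)_j$. Each agent of $\mathcal I$, on one visit, takes the exterior product of this element with each of its own rows other than $q_j$. These operations are linear in the message and have local coefficients.

The $j$th element returns as
$$\pm(r)_j\bigwedge_{k\ne j}q_k,$$
with a sign determined by the walk. Its coordinates are, up to known signs, $(r)_j$ times the minors of $Q$ that omit row $j$ and one column. Since $\det Q=1$, Cramer's rule expresses $x_{\mathcal I}$ as signed sums of these coordinates.

After the last group, one more lap distributes $x$. The number of rounds is
$$(2g+1)(2m-2)=O(m+m^2/\log w).$$
The total number of scalars on each link is at most
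$$(g+1)n+n2^{bd}\le n^2+n\sqrt w\le w.$$
Lemma 1 completes the proof. ∎

### E. Overshoot and Process Noise

The robustness estimate in [1, Eq. (19)] involves an overshoot constant $\kappa$ and a decay rate $\eta$. The latency bounds limit how favorable these constants can be.

**Corollary 1:** Let $\mathrm G_{\rm o}$ be acyclic, and consider a locally designed observer of gain at most $\mu$.

1. Let $a\ge0$ and $\eta>0$. If $\|\hat x^{(i)}(t)-x(t)\|\le\kappa e^{-\eta t}\|x(0)\|$ holds for all $i$, $t$, $x(0)$ and admissible $C$, then
$$\ln(2\kappa)\ge\frac{(a+\eta)(\Pi+1)}{14\mu}.$$
For $\mu\ge4(a+\eta)$, observer (4) achieves $\ln\kappa\le4(a+\eta)(3\Lambda+1)/\mu$.
2. Let $\dot x=\omega$ and $x(0)=0$, where the disturbance $\omega$ is unknown and $\|\omega(t)\|\le1$. The worst-case peak error exceeds $(\Pi+1)/(28\mu)$. For observer (4), it is at most $2(3\Lambda+2)/\mu$.

*Proof:* For the lower bounds, apply Lemma 2 at $t=(\Pi+1)/(14\mu)$ with $\phi(\tau)=e^{a\tau}$ and $\phi(\tau)=\tau$, respectively. For the first upper bound, take $\theta=1-(a+\eta)/\nu\ge1/2$ in (5) and use $-\ln\theta\le2(1-\theta)$. For the second, integrate (6) with $a=0$. ∎

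On the network of Theorem 4, Part 1, every such observer therefore has $\kappa\ge\frac12\exp\big((a+\eta)m^2/(56\mu)\big)$.

## IV. Application in Cooperative Localization Problems

### A. Localization Problem

We now consider the localization model of [1], with aligned frames and agents at rest. An *anchor* $i$ measures $x_i$, and a sensing edge $(l,i)$ lets agent $i$ measure $x_l-x_i$. The *layer* of an agent is its distance from the anchors in the sensing graph, ignoring directions.

In this section, a configuration is admissible if it has at most $2m$ measurements and all layers are at most $h$. The communication graph is complete and the width is unrestricted. The sensing graph is now private, and we distinguish two kinds of design.

- In a *layer-free* design, an agent knows its index, $m$, $h$, whether it is an anchor, and its incident sensing edges.
- In a *layer-aware* design, it also knows its own layer and those of its sensing neighbors. This is the information produced by the hierarchy rule in [1, Algorithm 1]. We do not count the time needed to compute it.

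Gain, latency and settling time are defined as before. Lemmas 1 and 2 and expansion (8) remain valid, with the local information above in place of $C_i$.

### B. The Value of the Layers

We use the following result of Ehlich and Zeller and of Rivlin and Cheney, in the form given in [16].

**Lemma 5:** Let a real polynomial $Q$ satisfy $b_1\le Q(j)\le b_2$ for $j=0,\dots,N$. If $|Q'(\xi)|\ge c>0$ for some $\xi\in[0,N]$, then $\deg Q\ge\sqrt{cN/(c+b_2-b_1)}$.

**Theorem 5:** Let $4\le h\le m/40$, and consider observers (2) of gain at most $\mu$ for the above configurations.

1. The optimal layer-aware settling time is $\Theta(h/\mu)$.
2. The optimal layer-free settling time is $\Omega(\sqrt{mh}/\mu)$ and $O(\sqrt{mh}\log m/\mu)$.

*Proof:* A *ladder* with $k$ stages has agents $(j,c)$, where $0\le j\le k$ and $c\in\{0,1\}$. Given bits $\alpha_1,\dots,\alpha_k$, each agent $(j,c)$ with $j\ge1$ senses $(j-1,c\oplus\alpha_j)$. The ladder consists of two strands, whose ends are exchanged exactly when the parity of the bits is odd. In the constructions below, unused agents are anchors at the origin.

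The edges incident to any agent depend on at most two bits. If the local information has no other dependence on the bits, then by (8) the entries of $P^{(i)}$ acting on anchor measurements are polynomials of degree at most $2(\ell+1)$ in the signs $(-1)^{\alpha_j}$.

**Part 1.** Use one ladder with $h$ stages, and make $(0,0)$ and $(0,1)$ anchors at $\mathbf 1$ and $-\mathbf 1$. Let all relative measurements be zero. The layers do not depend on the bits, and agent $(h,0)$ has position $(-1)^{\sum_j\alpha_j}\mathbf 1$. A polynomial of degree less than $h$ is orthogonal to this parity. Thus (7) forces $2(\ell+1)\ge h$, and Lemma 2 applies.

For the upper bound, use one round to give each relative measurement to both of its endpoints. In the next $h$ rounds, compute the positions layer by layer, each from one neighbor in the preceding layer. Broadcast them in a final round, and apply Lemma 1.

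**Part 2, lower bound.** Put
$$k=\lfloor(h-2)/2\rfloor,\qquad N=\lfloor(m-1)/(2k+2)\rfloor.$$
Then $k\ge h/5$ and $N\ge\max\{32,m/(2h)\}$. Take one hub agent and $N$ ladders with $k$ stages. In each ladder, $(0,0)$ and $(k,1)$ are anchors, while $(0,1)$ and $(k,0)$ sense the hub.

Let $\chi_g=1$ if ladder $g$ has even parity, and let $\chi_g=0$ otherwise. In an even ladder, both strands join the hub to an anchor. In an odd ladder, one strand joins the two anchors and the other has both ends attached to the hub. If $\chi\ne0$, all layers are at most $2k+2\le h$. There are at most $2m$ measurements, so the configuration is then admissible.

Place the connected component of the hub at $\mathbf 1$ and all other agents at the origin. All relative measurements vanish, and both anchors of ladder $g$ measure $\chi_g\mathbf 1$. Let $i$ be the hub. The first coordinate of block $i$ of $P^{(i)}y$ has the form
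$$F=\sum_g\chi_gf_g,\qquad\deg f_g\le2(\ell+1).$$
These polynomials are defined for all choices of the bits, because every local view also occurs in an admissible configuration. We have $F=0$ when $\chi=0$. By (7), $F\in[1/4,7/4]$ otherwise.

Average $F$ over all bits with prescribed $\chi$. A multilinear monomial of $f_g$ averages to zero unless it contains all or none of the $k$ signs of each ladder. The product of all signs of ladder $g'$ is $2\chi_{g'}-1$. The average is therefore a polynomial in $\chi$ of degree at most $1+2(\ell+1)/k$.

Averaging further over permutations of the ladders gives a polynomial $Q(\sum_g\chi_g)$ of no larger degree. It satisfies $Q(0)=0$ and $Q(j)\in[1/4,7/4]$ for $1\le j\le N$. The mean value theorem and Lemma 5 give
$$1+2(\ell+1)/k\ge\sqrt{N/8}.$$
Since $N\ge32$, we obtain $\ell+1\ge(k/4)\sqrt{N/8}=\Omega(\sqrt{mh})$. Lemma 2 gives the lower bound.

**Part 2, upper bound.** Treat each spatial coordinate separately. Let $\mathcal D$ be the diagonal part of $C^\top C$. Then $\mathcal D_{ii}\ge1$ counts the measurements involving agent $i$, and $\operatorname{tr}\mathcal D\le4m$.

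For any vector $\xi$, the Cauchy–Schwarz inequality along a path to an anchor gives $\xi_i^2\le(h+1)\xi^\top C^\top C\xi$. Also $C^\top C\preceq2\mathcal D$. The eigenvalues of $S=\mathcal D^{-1}C^\top C$ therefore lie in $[\gamma^2,2]$, where $\gamma=(4m(h+1))^{-1/2}$.

With $\rho=\mu/4$, use the following form of Polyak's heavy-ball dynamics [17]:
$$\begin{aligned}
\dot\zeta&=\rho(y-\zeta),&\dot z&=\rho v,\\
\dot v&=\rho\big(\mathcal D^{-1}C^\top(\zeta-Cz)-2\gamma v\big),\qquad&\dot{\hat x}^{(i)}&=\rho\big(z-\hat x^{(i)}\big).
\end{aligned}$$
Agent $i$ holds $\zeta_i,z_i,v_i,\hat x^{(i)}$ and needs only layer-free information. Since $\|\mathcal D^{-1}C^\top\|\le1$, $\|C\|\le2$ and $2\gamma\le1$, the gain is at most $4\rho=\mu$.

In the time variable $\tau=\rho t$, the transfer function on an eigenvector of $S$ with eigenvalue $\lambda$ is
$$\frac1{(s+1)^2}\cdot\frac\lambda{s^2+2\gamma s+\lambda}.$$
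Because $\lambda\ge\gamma^2$, the step error of the second factor has modulus at most $(1+\gamma\tau)e^{-\gamma\tau}\le2e^{-\gamma\tau/2}$. Convolving with $\tau e^{-\tau}$ and adding the step error $(1+\tau)e^{-\tau}$ of the first factor gives at most $10e^{-\gamma\tau/2}$.

The matrix $S$ is self-adjoint in the $\mathcal D$-weighted Euclidean norm, which lies between $\|\cdot\|$ and $2\sqrt m\,\|\cdot\|$. Hence
$$\|\hat x^{(i)}(t)-x\|\le20\sqrt m\,e^{-\gamma\rho t/2}\|x\|,$$
which completes the proof. ∎

## V. Numerical Example

We evaluate the bounds on the network of Theorem 4, Part 1, with $m=1000$ and $\mu=100\ \mathrm s^{-1}$. Here $D=501$ and $\Pi+1\ge250{,}500$.

The centralized design of Remark 2 settles within $15.1$ s. By Theorem 2, every locally designed observer of the same gain needs more than $178$ s, whatever its order and width. By Corollary 1, a guaranteed decay rate of $\eta=1\ \mathrm s^{-1}$ requires an overshoot constant larger than $e^{178}/2$.

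## VI. Conclusions

In this paper, we measured the time that LTI observers of bounded gain lose when output matrices are private. For the MAS (1) with acyclic sensing, the observer of [1] run on shortest-path trees has the optimal worst-case order over directed networks. For agents of dimension at least two, it is within a polylogarithmic factor of every polynomial-width design on each undirected network. In the localization setting of Section IV, the layer assignment improves the optimal settling time by a factor of at least order $\sqrt{m/h}$.

The lower bounds do not cover nonlinear or adaptive schemes, which can transmit model parameters. The matching constructions are proved only for the systems considered here. A characterization for each directed network at polynomial width remains open, and Example 1 shows that it cannot be given by $\Lambda$ alone.
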